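\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathsf d}
\newcommand{\bt}{\mathbf t}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}

\title{Explicit Optimal Execution Quotes under Unknown Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $Q$ units through limit orders filled at rate $\lambda e^{-\kappa\delta}$, when the parameters must be learned from the trader's own fills. Suppose first that $\kappa$ is known, $\lambda$ is constant and independent of prices, quotes are unrestricted, and all units must be sold by a deadline. We solve this Bayesian control problem exactly, for every prior satisfying an integrability condition, under expected wealth and CARA utility, with or without a running inventory penalty. Under any exogenous signal, an optimal quote for known $\lambda$ remains optimal when $\lambda$ is replaced by an explicit estimate. For a constant signal the quote is fully explicit. In the risk-neutral cases, the estimate is the posterior mean and the cost of not knowing $\lambda$ is exactly a mutual information divided by $\kappa$. This quantity also bounds the risk-neutral cost under a finite terminal penalty, for a constant signal, convex penalties and a compactly supported prior. When $\kappa$ is unknown as well, a signal changes the order of the cost. For complete liquidation under expected wealth, with constant drift $g$, liquidity proportional to $Q$, a regular prior on a rectangle and a floor on early quotes, the optimal Bayes regret has exact order $\log Q+(g^2Q)^{2/5}$.
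\end{abstract}

\noindent{\bf Keywords:} Optimal execution; optimal quoting; Bayesian control; explicit solutions; separation principle; fill risk; market signals; regret.

\section{Introduction}

A trader who sells through limit orders gives up speed in exchange for price. In the standard model of this trade-off, an order posted at distance $\delta$ from the reference price is filled at rate $\lambda e^{-\kappa\delta}$; see Avellaneda and Stoikov \cite{AS}. Explicit solutions go back to Gallego and van Ryzin \cite{GvR} in dynamic pricing, and to Gu\'eant et al.\ \cite{GLF} and Bayraktar and Ludkovski \cite{BL} in liquidation. Barzykin et al.\ \cite{BBNT} add passive market impact. Yu \cite{Yu} shows that four execution criteria with a constant drift signal reduce to one triangular system, and proposes to make the quotes adaptive by inserting current estimates of the signal and volatility into the formulas.

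These solutions take $\lambda$ and $\kappa$ as given. This paper asks what the trader should do when they are unknown. Inserting estimates is harder to justify here than for a price signal, because the data on liquidity are produced by the trader's own quotes. An aggressive quote sells sooner and also teaches more, so one expects the optimal strategy to experiment.

The literature on this problem consists mainly of numerical solutions and approximations. Aviv and Pazgal \cite{AP} treat exponential demand with a Gamma prior and compare the certainty-equivalent rule numerically with the optimum. Araman and Caldentey \cite{AC} and Farias and Van Roy \cite{FVR} develop heuristics for infinite horizons, the latter with a constant-factor guarantee. Besbes and Zeevi \cite{BZ} and Wang et al.\ \cite{WDY} bound the regret against a deterministic relaxation under time-homogeneous demand, reaching order $\sqrt Q$ up to logarithms. For limit orders, Laruelle et al.\ \cite{LLP} use stochastic approximation, Campi and Zabaljauregui \cite{CZ} characterize a market maker's value under hidden intensities as a viscosity solution, and Cao et al.\ \cite{CSST} obtain polylogarithmic regret for learning $\kappa$ in ergodic market making. We know of no exact solution of the Bayesian liquidation problem with a deadline and a general prior.

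The main contribution of this paper is such a solution, for complete liquidation with unrestricted quotes, known $\kappa$, and a constant $\lambda$ independent of prices. We show that the value of every strategy is the sum of a scheduling term, which does not involve the prior, and an entropy, which does not involve the strategy. This holds for all four criteria of \cite{Yu}, for stochastic signals, and for path-dependent costs such as transient impact. As a result, the informed trader's optimal quote stays optimal when $\lambda$ is replaced by an explicit estimate, and experimentation has no value. For a constant signal, the quote is determined by two triangular systems: that of \cite{Yu}, which runs in calendar time, and a second one, which runs in accumulated exposure to the order flow.

In the risk-neutral cases we also find the exact cost of not knowing $\lambda$. It is about $(\log Q)/(2\kappa)$ for a regular prior, and it does not depend on the horizon, the signal or the inventory penalty. For a constant signal and a compact range of $\lambda$, we identify the minimax regret. In that setting, with convex penalties, we also show that replacing complete liquidation by a finite terminal penalty cannot increase the cost.

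Finally, we let $\kappa$ be unknown too. We treat expected wealth with constant drift $g$ and liquidity proportional to $Q$, under a regular prior and a floor on early quotes. Without a signal, the second unknown parameter costs nothing to leading order. With a signal, the optimal regret has order $\log Q+(g^2Q)^{2/5}$. Any fixed nonzero drift therefore turns a logarithmic cost of learning into a polynomial one.

Several of our tools are classical. We use random time changes of point processes \cite{Br} and the entropy form of linearly solvable control problems \cite{To}. Mutual information as the value of information goes back to Kelly \cite{Ke}, and the use of R\'enyi entropy and powers of a density under an exponential criterion to Campbell \cite{Ca}. The asymptotic proofs use the covering bound of Yang and Barron \cite{YB} and the device of two demand curves crossing at the optimal price \cite{BR}. The logarithmic regime parallels the adaptive design results of Lai and Robbins \cite{LR}.

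Section~\ref{sec:model} sets up the model, and Section~\ref{sec:solution} solves it. Section~\ref{sec:comparison} compares the solution with that of an informed trader. Section~\ref{sec:asym} treats unknown $\kappa$, with proofs in the appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{The model and control problems}\label{sec:model}

Fix a horizon $T>0$ and an order size $Q\in\mathbb N$. Market information is a filtration $(\mathcal G_t)$, with outcomes denoted by $\omega$. The reference price satisfies
\[
 \dd M_t=g(s_t)\dd t+\sigma_t\dd W_t,
\]
where $M_0$ is constant and the drift $g(s_t)$ and volatility $\sigma_t$ are bounded and progressively measurable. The fill times are $\bt=(t_1,\dots,t_Q)$, with $t_0=0$. We write $N_t$ for the number of fills up to $t$ and $q_t=Q-N_t$ for the inventory. A fill at quote $\delta$ pays $M_t+\delta$. The price $M_t-a+b\delta$ used in \cite{Yu} reduces to this one by an affine change of the quote.

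A \emph{strategy} specifies, for each $i$, a real quote $\delta_i(t;t_1,\dots,t_{i-1},\omega)$ to be used between fills $i-1$ and $i$. It is jointly measurable and predictable in $(t,\omega)$. The \emph{exposure} of the $i$th order is
\[
 Y_i(t)=\int_{t_{i-1}}^t e^{-\kappa\delta_i(u)}\dd u .
\]
The strategy is \emph{admissible} if $Y_i(t)<\infty$ for $t<T$ and $Y_i(T)=\infty$. The $i$th fill occurs when $Y_i$ reaches an unobserved threshold $y_i>0$, so an admissible strategy sells everything before $T$. We write $\delta_t$ for the quote in force and $x_t=\int_0^te^{-\kappa\delta_u}\dd u$ for the total exposure.

If $y=(y_1,\dots,y_Q)$ has density $p_\lambda(y)=\lambda^Qe^{-\lambda\sum_iy_i}$, the fill intensity is $\lambda e^{-\kappa\delta_t}$. An unknown level $\Lambda$ with prior $\mu$ on $(0,\infty)$ corresponds to the mixture
\[
 p_\mu(y)=\int p_\lambda(y)\,\mu(\mathrm d\lambda).
\]
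We allow a general density $p$, which can also describe queueing delays or clustering of fills on the exposure scale. The net proceeds are
\begin{equation}\label{eq:payoff}
 \Pi=\sum_{i=1}^Q\delta_{t_i}+\Phi(\bt,\omega),\qquad
 \Phi(\bt,\omega)=\sum_{i=1}^QM_{t_i}-\int_0^TJ(q_t)\dd t,
\end{equation}
where $J$ is a running inventory penalty with $J(0)=0$. The trader maximizes the certainty equivalent
\[
 \CE_0(\Pi)=\E[\Pi],\qquad \CE_\gamma(\Pi)=-\gamma^{-1}\log\E[e^{-\gamma\Pi}]\quad(\gamma>0).
\]
The four cases of \cite{Yu} are
\[
\begin{array}{ll}
\text{(I) }\gamma=0,\ J=0, & \text{(II) }\gamma=0,\ J\text{ general},\\[0.3em]
\text{(III) }\gamma>0,\ J=0,\qquad & \text{(IV) }\gamma>0,\ J\text{ general}.
\end{array}
\]
By a \emph{constant signal} we mean that $g(s_t)\equiv g$, $\sigma_t\equiv\sigma$, and $\Phi$ is given by \eqref{eq:payoff}. Throughout, $\alpha=\kappa/(\kappa+\gamma)\in(0,1]$.

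\begin{ass}\label{ass}
The following conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item The vector $y$ is independent of $\mathcal G_T$ and has density $p$ on $(0,\infty)^Q$.
\item $\Phi$ is given by \eqref{eq:payoff}, or is any measurable function of $(\bt,\omega)$ whose absolute value is bounded by an integrable function of $\omega$.
\item If $\gamma=0$, then $\int p|\log p|<\infty$. If $\gamma>0$, then $\int p^\alpha<\infty$.
\item The density $\tilde p=p^\alpha/\int p^\alpha$ is a product of Borel conditional densities $\tilde p_i(y_i\mid y_1,\dots,y_{i-1})$, each positive and continuous in $y_i\in(0,\infty)$.
\end{enumerate}
\end{ass}

Condition (A2) allows, for instance, a transient impact cost $\sum_{i<j}G(t_j-t_i)$ with a bounded kernel $G$. We denote the Shannon and R\'enyi entropies by
\[
 \mathcal H_1(p)=-\int p\log p,\qquad \mathcal H_\alpha(p)=\frac1{1-\alpha}\log\int p^\alpha\quad(\alpha<1).
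\]

We use two standard facts about point processes \cite{Br}. First, the intensity of $N$ in a smaller filtration to which it is adapted is the conditional expectation of its intensity. Second, put
\[
 \phi(z)=e^z-1-z,\qquad \D(\rho,\rho')=\rho\log(\rho/\rho')-\rho+\rho'=\rho\,\phi\bigl(\log(\rho'/\rho)\bigr),\qquad \D(0,0)=0.
\]
Suppose that $\omega$ has the same law under $P$ and $P'$, and that given $\omega$ the fills have intensities $\rho$ and $\rho'$, positive until liquidation. If $\rho'$ is bounded on $[0,t]$ for each $t<T$, the relative entropy is
\begin{equation}\label{eq:KL}
 \KL(P\|P')=\E_P\int_0^T\D(\rho_t,\rho_t')\dd t .
\end{equation}
This follows from the likelihood formula on $[0,t]$ and monotone convergence as $t\uparrow T$. It also holds for the laws stopped at a stopping time, with the integral stopped there.

\section{Solution to the optimal control problems}\label{sec:solution}

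\subsection{Quotes and schedules}

A \emph{schedule} $\varrho$ is a family of positive rates $\varrho_i(t;t_1,\dots,t_{i-1},\omega)$, measurable in the same sense as a strategy, such that $\int_{t_{i-1}}^t\varrho_i$ is finite for $t<T$ and infinite for $t=T$. Fill times with these hazard rates have, given $\omega$, the density
\[
 f^\varrho(\bt\mid\omega)=\prod_{i=1}^Q\varrho_i(t_i)\exp\Bigl(-\int_{t_{i-1}}^{t_i}\varrho_i(u)\dd u\Bigr)
\]
on $\{0<t_1<\dots<t_Q<T\}$. Let $\E^\varrho$ and $\CE^\varrho_\gamma$ refer to the resulting law of $(\omega,\bt)$. We define the \emph{scheduling value}
\[
 S_\gamma(\varrho)=\CE_\gamma^\varrho\bigl(\Phi-\kappa^{-1}\log f^\varrho\bigr).
\]
It does not depend on $p$. Since $\E^\varrho[1/f^\varrho]=T^Q/Q!$, condition (A2) shows that it is well defined in $[-\infty,\infty)$ and bounded above.

Let $\ell_i(\,\cdot\mid y_1,\dots,y_{i-1})$ be the hazard rate of $\tilde p_i$. We associate with a strategy the rates
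\begin{equation}\label{eq:corr}
 \varrho_i(t)=\ell_i\bigl(Y_i(t)\mid Y_1(t_1),\dots,Y_{i-1}(t_{i-1})\bigr)\,e^{-\kappa\delta_i(t)} .
\end{equation}

\begin{lemma}[Change of variables]\label{lem:corr}
Formula \eqref{eq:corr} is a bijection between admissible strategies and schedules. For every $\omega$ and $y$, the resulting fills satisfy
\begin{equation}\label{eq:path}
 \kappa\sum_{i=1}^Q\delta_{t_i}=\log\tilde p(y)-\log f^\varrho(\bt\mid\omega).
\end{equation}
If $y$ is drawn from $\tilde p$ independently of $\omega$, then $\bt$ has conditional density $f^\varrho$.
\end{lemma}

\begin{proof}
By (A4), the cumulative hazard $L_i(v)=\int_0^v\ell_i$ is a $C^1$ bijection of $(0,\infty)$ with positive derivative. Integrating \eqref{eq:corr} gives
\begin{equation}\label{eq:cum}
 \int_{t_{i-1}}^t\varrho_i(u)\dd u=L_i(Y_i(t)),
\end{equation}
so $\varrho$ is a schedule.

Conversely, given a schedule, \eqref{eq:cum} determines $Y_1,Y_2,\dots$ in turn, in a predictable way. Each $Y_i$ increases from $0$ to $\infty$ and is locally absolutely continuous on $(t_{i-1},T)$, with derivative $\varrho_i/\ell_i(Y_i)$. Hence $\delta_i=\kappa^{-1}\log(\ell_i(Y_i)/\varrho_i)$ is the unique admissible strategy satisfying \eqref{eq:corr}.

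At the $i$th fill, $Y_i(t_i)=y_i$. The $i$th factor of $f^\varrho$ therefore equals
\[
 \ell_i(y_i)e^{-L_i(y_i)}e^{-\kappa\delta_{t_i}}=\tilde p_i(y_i\mid y_1,\dots,y_{i-1})\,e^{-\kappa\delta_{t_i}},
\]
which proves \eqref{eq:path}. Finally, under $\tilde p$ the conditional probability that $t_i>t$ is $e^{-L_i(Y_i(t))}$. By \eqref{eq:cum}, the hazard rate of $t_i$ is $\varrho_i$.
\end{proof}

\subsection{A common separation structure}

\begin{theorem}[Separation of learning and scheduling]\label{thm:sep}
Under Assumption~\ref{ass}, every admissible strategy and its schedule $\varrho$ satisfy
\begin{equation}\label{eq:sep}
 \CE_\gamma(\Pi)=S_\gamma(\varrho)-\kappa^{-1}\mathcal H_\alpha(p).
\end{equation}
In particular, a strategy is optimal if and only if its schedule maximizes $S_\gamma$.
\end{theorem}

\begin{proof}
By \eqref{eq:path}, $\Pi=\Xi+\kappa^{-1}\log\tilde p(y)$, where $\Xi=\Phi-\kappa^{-1}\log f^\varrho$. If $\gamma=0$, then $\tilde p=p$, and we take expectations using Lemma~\ref{lem:corr}.

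If $\gamma>0$, put $c=\int p^\alpha$. Since $1+\gamma/\kappa=1/\alpha$, we have $p\,\tilde p^{-\gamma/\kappa}=c^{1/\alpha}\tilde p$. Integrating first over $y$ gives
\[
 \E[e^{-\gamma\Pi}]=\E\int e^{-\gamma\Xi}\,\tilde p(y)^{-\gamma/\kappa}p(y)\dd y
 =c^{1/\alpha}\,\E\int e^{-\gamma\Xi}\,\tilde p(y)\dd y=c^{1/\alpha}\,\E^\varrho[e^{-\gamma\Xi}].
\]
The claim follows because $\gamma\alpha=\kappa(1-\alpha)$.
\end{proof}

The trader who sells all $Q$ units eventually observes all $Q$ thresholds. The quotes decide when this information arrives, but not what it is. With exponential intensities, the quotes at the fills add up to the logarithm of a Jacobian, and the timing of the information drops out of its cost.

\subsection{Explicit optimal quotes in all four cases}

Now let $p=p_\mu$. For $x>0$, define the triangular system
\begin{equation}\label{eq:K}
 K_0(x)=\Bigl(\int\lambda^Qe^{-\lambda x}\mu(\mathrm d\lambda)\Bigr)^{\alpha},\qquad
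 K_q(x)=\int_x^\infty K_{q-1}(u)\dd u,\quad 1\le q\le Q .
\end{equation}
We assume that
\begin{equation}\label{eq:int}
 \E|\log\Lambda|<\infty\ \text{ if }\gamma=0,\qquad K_Q(0)<\infty\ \text{ if }\gamma>0,
\end{equation}
and define the \emph{liquidity estimate}
\begin{equation}\label{eq:est}
 \widehat\lambda_t=\frac{K_{q-1}(x_t)}{\alpha K_q(x_t)},\qquad q=q_{t-}.
\end{equation}
For $\gamma=0$ we have $K_q(x)=\int\lambda^{Q-q}e^{-\lambda x}\mu(\mathrm d\lambda)$, so $\widehat\lambda_t$ is the posterior mean of $\Lambda$.

\begin{theorem}[Optimality of the plug-in quote]\label{thm:plug}
Assume (A1), (A2) and \eqref{eq:int}. For each admissible strategy $\delta^1$, the equation
\begin{equation}\label{eq:plug}
 \delta_t=\delta^1_t+\kappa^{-1}\log\widehat\lambda_t
\end{equation}
defines a unique admissible strategy $\delta$, and every admissible strategy arises in this way. The value of $\delta$ under the prior $\mu$ is the value of $\delta^1$ under the known level $\lambda=1$, plus the constant $\kappa^{-1}(\mathcal H_\alpha(p_1)-\mathcal H_\alpha(p_\mu))$.

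Hence, if $\delta^1$ is optimal for $\lambda=1$, then $\delta^1+\kappa^{-1}\log\lambda$ is optimal for each known $\lambda$, and \eqref{eq:plug} is optimal under $\mu$.
\end{theorem}

\begin{proof}
We first check (A3) and (A4). We have $p_\mu(y)^\alpha=K_0(\sum_iy_i)$ and $\int p_\mu^\alpha=K_Q(0)$, which gives (A3) for $\gamma>0$.

For $\gamma=0$, each $\log y_i$ is integrable. The bound $p_\mu(y)\le(Q/\sum_iy_i)^Q$ shows that $\log^+p_\mu(y)$ is integrable. For the negative part, take the density $\pi(y)=\prod_i(1+y_i)^{-2}$ and use $-\log p_\mu\le-\log\pi+\pi/p_\mu$.

The functions $K_q$ are finite, positive and continuous on $(0,\infty)$. With $q$ units left and past thresholds summing to $x$, the next conditional density of $\tilde p$ is $v\mapsto K_{q-1}(x+v)/K_q(x)$. This gives (A4), and shows that the hazard rate in \eqref{eq:corr} is $\alpha\widehat\lambda_t$. For a known level $\lambda$, it is $\alpha\lambda$.

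Thus \eqref{eq:plug} says that the schedule of $\delta$ under $p_\mu$ equals the schedule of $\delta^1$ under $p_1$. Lemma~\ref{lem:corr} and Theorem~\ref{thm:sep} finish the proof.
\end{proof}

The theorem also transfers approximate strategies, since \eqref{eq:plug} preserves the distance to the optimal value. For a constant signal, the optimal schedule is explicit. Put
\[
 A_q=\kappa\bigl(gq-J(q)-\tfrac12\gamma\sigma^2q^2\bigr),
\]
and let $z_0\equiv1$ and
\begin{equation}\label{eq:z}
 \partial_tz_q+A_qz_q+z_{q-1}=0,\qquad z_q(T)=0,\qquad 1\le q\le Q.
\end{equation}
This is the system of \cite{Yu}, normalized and with an infinite terminal penalty. For distinct $A_i$, its solution is $z_q(t)=\sum_{i\le q}e^{A_i(T-t)}/\prod_{j\le q,\,j\ne i}(A_i-A_j)$.

\begin{theorem}[Explicit solution for a constant signal]\label{thm:explicit}
Assume a constant signal, (A1) and \eqref{eq:int}. In all four cases, the quote
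\begin{equation}\label{eq:quote}
 \delta^*(t,q,x)=\frac1\kappa\log\frac{z_q(t)}{z_{q-1}(t)}-\frac1\kappa\log\frac{K_q(x)}{K_{q-1}(x)}
\end{equation}
is optimal under $\mu$, and the optimal certainty equivalent is
\[
 QM_0+\kappa^{-1}\bigl(\log z_Q(0)-\mathcal H_\alpha(p_\mu)\bigr).
\]
\end{theorem}

\begin{proof}
Variation of constants gives $z_q>0$ on $[0,T)$. Since $z_q(T)=0$, the rates $\varrho^*=z_{q-1}/z_q=-\partial_t\log z_q-A_q$ form a schedule. With $q=Q-i+1$, the $i$th factor of its density is $e^{A_q(t_i-t_{i-1})}z_{q-1}(t_i)/z_q(t_{i-1})$. The product telescopes to
\begin{equation}\label{eq:gibbs}
 f^*(\bt)=z_Q(0)^{-1}\exp\Bigl(\int_0^TA_{q_t}\dd t\Bigr).
\end{equation}
Put $V=QM_0+\kappa^{-1}\log z_Q(0)$ and $\mathcal N=\sigma\sum_iW_{t_i}=\sigma\int_0^Tq_{t-}\dd W_t$, and write $\langle\mathcal N\rangle=\sigma^2\int_0^Tq_t^2\dd t$. For any schedule,
\begin{equation}\label{eq:decomp}
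 \Phi-\kappa^{-1}\log f^\varrho=V+\kappa^{-1}\log(f^*/f^\varrho)+\mathcal N+\tfrac\gamma2\langle\mathcal N\rangle .
\end{equation}
By Lemma~\ref{lem:corr}, the fills can be generated from thresholds independent of $\omega$. Hence $W$ remains a Brownian motion in a filtration to which the bounded process $q$ is adapted.

If $\gamma=0$, then $\E^\varrho[\mathcal N]=0$ and $\E^\varrho[f^*/f^\varrho]=1$, so
\begin{equation}\label{eq:gap}
 V-S_0(\varrho)=\kappa^{-1}\,\E^\varrho\log(f^\varrho/f^*)\ge0 .
\end{equation}
If $\gamma>0$, then $\mathcal E=\exp(-\gamma\mathcal N-\gamma^2\langle\mathcal N\rangle/2)$ has mean one under every schedule. In particular, $\E^\varrho[\mathcal Ef^*/f^\varrho]=\E^{\varrho^*}[\mathcal E]=1$. Jensen's inequality under the measure with density $\mathcal E$ gives
\[
 e^{-\gamma(S_\gamma(\varrho)-V)}=\E^\varrho\bigl[\mathcal E\,(f^*/f^\varrho)^{-\gamma/\kappa}\bigr]\ge1 .
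\]
In both cases $S_\gamma\le V$, with equality at $\varrho^*$. The strategy with schedule $\varrho^*$ is \eqref{eq:quote}.
\end{proof}

\begin{remark}[Gamma prior]
If $\mu(\mathrm d\lambda)\propto\lambda^{k-1}e^{-\beta\lambda}\dd\lambda$, then \eqref{eq:int} reads $k>\gamma Q/\kappa$, and $K_q(x)\propto(\beta+x)^{q-\alpha(k+Q)}$. Thus
\[
 \widehat\lambda_t=\frac{k+N_{t-}-(\gamma/\kappa)\,q_{t-}}{\beta+x_t}.
\]
A risk-averse trader deducts $\gamma/\kappa$ fills from the record for each unit still held.
\end{remark}

\begin{remark}[Known liquidity]
We have $e^{-\mathcal H_1(p_\lambda)/Q}=\lambda/e$ and $e^{-\mathcal H_\alpha(p_\lambda)/Q}=\lambda\alpha^{1+\kappa/\gamma}$. These are the two execution coefficients in the triangular system of \cite{Yu}, for $a=0$ and $b=1$.
\end{remark}

\section{Comparison with the informed trader}\label{sec:comparison}

In this section $\gamma=0$. The \emph{regret} of a strategy at $\lambda$ is the optimal value for known $\lambda$ minus the strategy's value at $\lambda$. The \emph{Bayes regret} is its average over the prior. We write
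\[
 \mathcal I(\mu)=\int\KL(p_\lambda\|p_\mu)\,\mu(\mathrm d\lambda)
\]
for the mutual information between $\Lambda$ and $y$.

\subsection{Complete liquidation}

\begin{theorem}[Exact cost of unknown liquidity]\label{thm:cost}
Assume (A1), (A2) and $\E|\log\Lambda|<\infty$.
\begin{enumerate}[label=(\roman*)]
\item The infimum of the Bayes regret is $\mathcal I(\mu)/\kappa$.
\item If $\log\Lambda$ has variance $v$, then $\mathcal I(\mu)\le\frac12\log(e(Qv+2))$. If it has a density bounded by $B$, then $\mathcal I(\mu)\ge\frac12\log\bigl(Q/(4\pi eB^2)\bigr)$.
\item For a constant signal, the minimax regret over $\lambda\in[\lambda_0,\lambda_1]\subset(0,\infty)$ is $\max_\mu\mathcal I(\mu)/\kappa$, where $\mu$ ranges over priors on this interval. It is attained by \eqref{eq:quote} for a maximizing prior.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The supremum of $S_0$ is finite, since $S_0$ is bounded above and is finite for uniformly distributed fills. By Theorem~\ref{thm:sep}, the infimum is $\kappa^{-1}(\mathcal H_1(p_\mu)-\E\mathcal H_1(p_\Lambda))=\mathcal I(\mu)/\kappa$.

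(ii) The statistic $\sum_iy_i$ is sufficient. It equals $\Gamma/\Lambda$, where $\Gamma$ is a Gamma$(Q,1)$ variable independent of $\Lambda$. Hence
\[
 \mathcal I(\mu)=\mathcal H_1(\log\Gamma-\log\Lambda)-\mathcal H_1(\log\Gamma),
\]
where the entropy of a variable is that of its density. The variance of $\log\Gamma$ is $\sum_{j\ge Q}j^{-2}\le2/Q$, and its density is at most $\sqrt{Q/(2\pi)}$ by Stirling's bound. An entropy is at most $\frac12\log(2\pi e\,\mathrm{Var})$ and at least minus the logarithm of the supremum of the density. Both inequalities follow.

(iii) The minimax regret is at least $\mathcal I(\mu)/\kappa$ for every $\mu$, by (i). Under the strategy \eqref{eq:quote} for a prior $\mu$, equations \eqref{eq:path} and \eqref{eq:decomp} give $\Pi=V+\mathcal N+\kappa^{-1}\log p_\mu(y)$ for every $y$. Its regret at $\lambda$ is therefore $\KL(p_\lambda\|p_\mu)/\kappa$.

The rest is the classical condition for channel capacity \cite{Ga}. We have $\lambda_0^Qe^{-\lambda_1\sum y_i}\le p_\mu\le\lambda_1^Qe^{-\lambda_0\sum y_i}$, so $\mathcal I$ is weakly continuous by dominated convergence and has a maximizer $\mu^*$. Its derivative at $\mu^*$ towards the point mass at $\lambda$ is $\KL(p_\lambda\|p_{\mu^*})-\mathcal I(\mu^*)$, which must be nonpositive.
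\end{proof}

\subsection{Finite terminal penalties}

We now return to the formulation of \cite{Yu}: the signal is constant, quotes are bounded, and a remaining inventory $q$ is sold at $M_T-I(q)$ per unit. Let $w_0\equiv1$ and
\[
 \partial_tw_q+A_qw_q+(\lambda/e)w_{q-1}=0,\qquad w_q(T)=e^{-\kappa qI(q)}.
\]
By \cite[Sections 3 and 4]{Yu}, the value for known $\lambda$ is cash plus $qM+\kappa^{-1}\log w_q(t)$, and the optimal quote is $\delta^\lambda(t,q)=\kappa^{-1}(1+\log(w_q/w_{q-1}))$, provided the quote bounds contain it. Put $\nu^\lambda=e^{-\kappa\delta^\lambda}$, and let $(\mathcal F_t)$ be the filtration of the fills. Consider the rule
\begin{equation}\label{eq:match}
 e^{-\kappa\delta_t}=\frac{\E[\Lambda\,\nu^\Lambda(t,q_{t-})\mid\mathcal F_{t-}]}{\E[\Lambda\mid\mathcal F_{t-}]} .
\end{equation}
The posterior is proportional to $\lambda^{N_{t-}}e^{-\lambda x_t}\mu(\mathrm d\lambda)$. For a compactly supported prior, \eqref{eq:match} is thus a Lipschitz differential equation for $x_t$ between fills. The resulting quote lies between the smallest and largest informed quotes.

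\begin{theorem}[Complete liquidation is the worst case]\label{thm:finite}
Let $J$ and $q\mapsto qI(q)$ be convex. Let $\mu$ have compact support in $(0,\infty)$, and let the quote bounds contain $\delta^\lambda$ for every $\lambda$ in the support. Then the Bayes regret of \eqref{eq:match} is at most $\mathcal I(\mu)/\kappa$.
\end{theorem}

\begin{proof}
We first show that $\nu^\lambda$ is nonincreasing and $\lambda\nu^\lambda$ is nondecreasing in $\lambda$. As a function of the remaining time, $v_q=\log(w_q/w_{q-1})$ solves
\[
 v_q'=A_q-A_{q-1}+(\lambda/e)\bigl(e^{-v_q}-e^{-v_{q-1}}\bigr),\qquad e^{-v_0}:=0 .
\]
The right side is nondecreasing in $v_{q-1}$, so the system satisfies the comparison principle.

By convexity, $A_q-A_{q-1}$ and $v_q(0)$ are nonincreasing in $q$. If $v_{q-1}\le v_{q-2}$, then $u=v_{q-1}-v_q$ satisfies $u'\ge-(\lambda/e)e^{-v_{q-1}}(e^u-1)$ and $u(0)\ge0$, so $u\ge0$. By induction, $v_q\le v_{q-1}$ for all $q$. Hence $v$ is a subsolution for every larger $\lambda$, and $\nu^\lambda=e^{-1-v_q}$ is nonincreasing in $\lambda$. Next, $v_q-\log\lambda$ solves the system with $\lambda=1$, from initial values that decrease in $\lambda$. Hence $\lambda\nu^\lambda$ is nondecreasing.

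Write $\nu=e^{-\kappa\delta_t}$. The Hamiltonian of the informed problem, evaluated at $\delta_t$, falls short of its maximum by $\kappa^{-1}\D(\lambda\nu,\lambda\nu^\lambda)$. By Dynkin's formula, the Bayes regret is $\kappa^{-1}\E\int\D(\Lambda\nu,\Lambda\nu^\Lambda)\dd t$, where the integral runs until liquidation or $T$.

Let $\widehat\lambda$ be the posterior mean, and let $\widetilde\E$ be expectation under the posterior weighted by $\Lambda/\widehat\lambda$. For a function $\xi$ of $\Lambda$, put $\mathcal C(\xi)=\log\widetilde\E e^{\xi}-\widetilde\E\xi\ge0$. Since $\nu=\widetilde\E\nu^\Lambda$ and $\widetilde\E[1/\Lambda]=1/\widehat\lambda$,
\[
 \E[\D(\Lambda\nu,\Lambda\nu^\Lambda)\mid\mathcal F_{t-}]=\widehat\lambda\nu\,\mathcal C(\log\nu^\Lambda),\qquad
 \E[\D(\Lambda\nu,\widehat\lambda\nu)\mid\mathcal F_{t-}]=\widehat\lambda\nu\,\mathcal C(-\log\Lambda).
\]
Now $-\log\Lambda$ is the sum of the nonincreasing functions $\log\nu^\Lambda$ and $-\log(\Lambda\nu^\Lambda)$. By Chebyshev's association inequality, $\mathcal C$ is superadditive on such functions. Thus $\mathcal C(\log\nu^\Lambda)\le\mathcal C(-\log\Lambda)$.

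The Bayes regret is therefore at most $\kappa^{-1}\E\int\D(\Lambda\nu,\widehat\lambda\nu)\dd t$. By \eqref{eq:KL}, this expectation is the mutual information between $\Lambda$ and the fills. The fills are a function of $y$, so it is at most $\mathcal I(\mu)$.
\end{proof}

\section{Large-order asymptotics with unknown depth sensitivity}\label{sec:asym}

When $\kappa$ is unknown, the exposure is no longer observable and Theorem~\ref{thm:sep} does not apply. We determine the order of the optimal regret in Case I, with complete liquidation, $T=1$, and a constant signal satisfying $|g|\le\bar g$. The fill intensity is
\[
 \rho_\theta(\delta)=Qe^{m-\kappa\delta},\qquad \theta=(m,\kappa)\in\Theta=[m_0,m_1]\times[\kappa_0,\kappa_1],
\]
where $m_0<m_1$ and $0<\kappa_0<\kappa_1$. The factor $Q$ keeps typical quotes of order one as the order grows. The parameter $\theta$ is independent of prices, and its prior has a density on $\Theta$ that is bounded above and away from zero.

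In this section a strategy is admissible if its exposures are finite before time $1$, it sells all units before time $1$ almost surely under the prior, and
\begin{equation}\label{eq:floor}
 \delta_t\ge\delta_{\min}\qquad\text{for }t\le1/2 .
\end{equation}
The floor rules out estimating $\kappa$ from the waiting time of one early order priced arbitrarily far through the book. Let $\mathcal R(Q,g)$ be the infimum of the Bayes regret over admissible strategies, measured against the optimal value of Section~\ref{sec:solution} for known $\theta$.

\begin{theorem}[A signal makes learning expensive]\label{thm:rate}
There is $C_0=C_0(\Theta,\bar g)$ such that, for each fixed $\delta_{\min}\le-C_0$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item There are constants $c,C>0$ and $Q_1$ such that, for all $Q\ge Q_1$ and $|g|\le\bar g$,
\[
 c\bigl(\log Q+(g^2Q)^{2/5}\bigr)\le\mathcal R(Q,g)\le C\bigl(\log Q+(g^2Q)^{2/5}\bigr).
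\]
\item Without a signal, $\mathcal R(Q,0)=\E\bigl[\tfrac1{2\kappa}\bigr]\log Q+O(\log\log Q)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. The exponent has the following explanation. Without a signal, the informed quote stays near one level, and only the fill rate at that level matters. With a signal, the informed quote moves at speed $|g|$. Its correct starting level depends on fill rates at quotes that will be used later, and hence on $\kappa$.

Put $n=g^2Q$. By time $t$, the motion of the quote has supplied information of order $nt^3$ about $\kappa$ at no cost. A further amount $S$ can be bought early, at a cost of order $S$. The total loss is then of order
\[
 S+\int_0^1\frac{n}{S+nt^3}\dd t,
\]
which is smallest when $S$ has order $n^{2/5}$.

\section{Conclusion}\label{sec:conclusion}

With exponential fill intensities of known slope and complete liquidation, learning the level of liquidity separates exactly from scheduling. This gives optimal Bayesian quotes under four criteria and, for risk-neutral traders, the exact price of the missing information. Learning the slope behaves differently: in the setting of Section~\ref{sec:asym}, it is free to leading order without a signal and has a polynomial cost with one.

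Several questions remain open. Under a finite terminal penalty we bound the regret but do not identify the optimal strategy. For unknown $\kappa$ we treat only Case I, and we do not find the constant in front of $(g^2Q)^{2/5}$. Hidden liquidity that moves in calendar time lies outside our model.

\appendix
\section{Proof of Theorem~\ref{thm:rate}}\label{app}

Throughout, $Q$ is large and $n=g^2Q$. The constants $c,C>0$ may change from line to line, but they do not depend on $Q$, $g$, $\theta$ or the strategy. We write $P_\theta$ and $\E_\theta$ for the law and expectation given $\theta$, while $\PP$ and $\E$ include the prior.

\subsection{Regret and rate matching}

For $k\in[\kappa_0,\kappa_1]$, define
\[
 r_k(t)=\frac{e^{kgt}}{\int_0^1e^{kgu}\dd u},\qquad F_k(t)=\int_t^1r_k(u)\dd u,\qquad
 h_k(t)=\frac{r_k(t)}{F_k(t)}=\Bigl(\int_0^{1-t}e^{kgu}\dd u\Bigr)^{-1}.
\]
Then $r_k(t)$ and $(1-t)h_k(t)$ lie in $[c,C]$, and differentiation gives
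\begin{equation}\label{eq:der}
 |\partial_k\log r_k|\le|g|,\qquad|\partial_k\log h_k|\le|g|,\qquad|\partial_k\log h_k(t)|\ge c|g|\ \text{ for }t\le\tfrac12 .
\end{equation}
By \eqref{eq:gibbs}, the informed trader's fills are the order statistics of $Q$ independent draws from $r_\kappa$. Their intensity is $\rho^*_t=q_{t-}h_\kappa(t)$.

Let $\rho_t=\rho_\theta(\delta_t)\mathbf 1_{\{q_{t-}>0\}}$. For almost every $\theta$, an admissible strategy agrees $P_\theta$-almost surely with one that is admissible in the sense of Section~\ref{sec:model}. By \eqref{eq:sep}, \eqref{eq:gap} and \eqref{eq:KL}, its regret at $\theta$ is $R(\theta)/\kappa$, where
\begin{equation}\label{eq:R}
 R(\theta)=\E_\theta\int_0^1\D(\rho_t,\rho_t^*)\dd t .
\end{equation}
Conditioning on $\kappa$ and applying Theorem~\ref{thm:cost}(i) and (ii) gives
\begin{equation}\label{eq:loglower}
 \mathcal R(Q,g)\ge\E\bigl[\tfrac1{2\kappa}\bigr]\log Q-C .
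\end{equation}

For the upper bounds, we prescribe the fill intensity that the trader will observe. A \emph{target} is an $(\mathcal F_t)$-predictable rate $\varrho_t$, piecewise continuous between fills, that vanishes after liquidation and satisfies $c\le\varrho_t\le CQ/(1-t)$ before it. We also require $\E\varrho_t\le CQ$ when the fills have intensity $\varrho$.

\begin{lemma}[Rate matching]\label{lem:match}
For any prior on $\Theta$ and any target, there is a strategy with $\E[\rho_t\mid\mathcal F_{t-}]=\varrho_t$. It satisfies
\begin{equation}\label{eq:dbound}
 -C\bigl(1+\log^+(\varrho_t/Q)\bigr)\le\delta_t\le C\bigl(1+\log^+(Q/\varrho_t)\bigr).
\end{equation}
If $\theta\mapsto\bar\theta$ takes $K$ values and $\zeta_t=\log(\rho_{\bar\theta}(\delta_t)/\rho_\theta(\delta_t))$, then
\begin{equation}\label{eq:cover}
 \mathcal J:=\E\int_0^1\D(\rho_t,\varrho_t)\dd t\le\log K+\E\int_0^1\rho_t\,\phi(\zeta_t)\dd t .
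\end{equation}
In particular, $\mathcal J\le C\log Q$.
\end{lemma}

\begin{proof}
The logarithm of the posterior mean of $\rho_\theta(\delta)$ has $\delta$-derivative in $[-\kappa_1,-\kappa_0]$. Hence exactly one quote matches $\varrho_t$, and it satisfies \eqref{eq:dbound}. Between fills, the posterior is reweighted by $e^{-a_t(\theta)}$, where $\partial_ta_t(\theta)=\rho_\theta(\delta_t)$. The matching quote is Lipschitz in $a_t\in C(\Theta)$ and bounded on compact subsets of $[0,1)$. This differential equation therefore has a unique solution, and the strategy is well defined.

By \eqref{eq:KL}, $\mathcal J=\E\,\KL(P_\theta\|P)$, where $P$ is the marginal law of the observations. Replacing $P$ by any other law can only increase this average. Taking the uniform mixture of the $K$ laws $P_{\bar\theta}$ gives \eqref{eq:cover}.

Finally, round $\theta$ to a grid of mesh $1/Q$. Then $K\le CQ^2$, and \eqref{eq:dbound} gives $|\zeta_t|\le Z_t:=CQ^{-1}\log(eQ/(1-t))$. Since $\E\rho_t=\E\varrho_t\le CQ$, the last term of \eqref{eq:cover} is at most $CQ\int_0^1Z_t^2e^{Z_t}\dd t\le1$.
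\end{proof}

\subsection{Upper bound in part (i)}

\emph{Step 1: the strategy.} Fix $t_*=2^{-j_*}\le1/2$ such that $t_*e^{\bar g}r_k(t)\le1/8$ for all $k$, $t$ and $|g|\le\bar g$. The \emph{stages} are the intervals $(L,2L]$ with $L=2^{-j}$, $j>j_*$ and $nL\ge1$. There may be none, in which case $n\le C$.

On the second half of stage $L$, let
\[
 d_t=d^L:=g\,(nL)^{-1/4}\,\mathbf 1_{\{L\le n^{-1/5}\}},
\]
and let $d_t=0$ elsewhere. The estimate $k_t\in[\kappa_0,\kappa_1]$ starts at $\kappa_0$ and is updated only at the end of each stage. We apply Lemma~\ref{lem:match} to
\[
 \varrho_t=\begin{cases}Q\,r_{k_t}(t)\,e^{d_t}\mathbf 1_{\{q_{t-}>0\}},&t\le t_*,\\ q_{t-}\,h_{k_t}(t),&t>t_*.\end{cases}
\]
Given $\mathcal F_{t_*}$, the remaining fills are ordered independent draws with a bounded density on $(t_*,1)$. Hence $\varrho$ is a target and liquidation is complete. Moreover, $\varrho_t\le CQ$ for $t\le1/2$, so \eqref{eq:dbound} gives \eqref{eq:floor} for a suitable $C_0$.

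Let $G=\{q_{t_*}\ge Q/2\}$. Since $\int_0^{t_*}\varrho_t\dd t\le Q/8$, the Chernoff bound gives $\PP(G^c)\le e^{-Q/4}$.

To define the update, let $[u]_L$ be the average of a process $u$ over the second half of stage $L$ minus its average over the first half. If inventory remains at the end of the stage, and $k$ is the estimate in force, then
\[
 \epsilon_L:=[\log\varrho]_L=kgL/2+d^L,\qquad|\epsilon_L|\ge c|g|s_L,\qquad s_L:=\max\{L,(nL)^{-1/4}\}\le1 .
\]
We define the new estimate $k^L$ by letting $1/k^L$ be the projection of $-[\delta]_L/\epsilon_L$ onto $[1/\kappa_1,1/\kappa_0]$. If no inventory remains, the estimate is left unchanged.

\emph{Step 2: estimation error.} Put $\xi_t=\log(\rho_t/\varrho_t)$. On $G$ we have $-\kappa[\delta]_L=\epsilon_L+[\xi]_L$, so
\[
 |k^L-\kappa|\le C\min\bigl\{1,\ |[\xi]_L|/(|g|s_L)\bigr\}.
\]
Before $t_*$ and before liquidation, both $\rho_t/Q$ and $\varrho_t/Q$ lie in $[c,C]$, by \eqref{eq:dbound}. Hence
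\[
 \bigl|\xi_t-(\rho_t-\varrho_t)/\varrho_t\bigr|=\phi(\xi_t)\le C\,\D(\rho_t,\varrho_t)/Q .
\]
On $G$ we may therefore write $[\xi]_L=U+U'$, where $\E|U'|\le C\mathcal J/(QL)$ and
\[
 U=\int_L^{2L}\chi_t(\rho_t-\varrho_t)\dd t=\int_L^{2L}\chi_t(\mathrm dN_t-\varrho_t\dd t)-\int_L^{2L}\chi_t(\mathrm dN_t-\rho_t\dd t).
\]
Here $\chi_t=\pm2/(L\varrho_t)$ before liquidation and $\chi_t=0$ afterwards. The last two integrals are martingale increments for $(\mathcal F_t)$ and $(\mathcal F_t\vee\sigma(\theta))$, respectively. Thus $\E U^2\le C/(QL)$.

Using $\min\{1,(u+v)^2\}\le2u^2+2|v|$ and the bound on $\PP(G^c)$, we obtain
\[
 nL\,\E(k^L-\kappa)^2\le C\bigl(s_L^{-2}+|g|\,s_L^{-1}\log Q\bigr).
\]
The numbers $s_L$ are at least $n^{-1/5}$ and grow geometrically on both sides of $L=n^{-1/5}$. Also, $|g|\log Q\le Cn^{1/5}$. The right side therefore sums over the stages to at most $Cn^{2/5}$.

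Each estimate $k^L$ is used for a time at most $CL$, and $n$ times the time before the first update is bounded. Further, $\sum_LQL(d^L)^2=\sum_{L\le n^{-1/5}}(nL)^{1/2}\le Cn^{2/5}$. Hence
\begin{equation}\label{eq:calD}
 \mathcal D:=\E\int_0^1\bigl(n(k_t-\kappa)^2+Qd_t^2\bigr)\dd t\le C(1+n^{2/5}).
\end{equation}

\emph{Step 3: regret.} Expanding the inequality $\D(\rho,\varrho^2/\rho^*)\ge0$ gives
\[
 \D(\rho,\rho^*)\le2\,\D(\rho,\varrho)+(\varrho-\rho^*)^2/\rho^* .
\]
The first term contributes $2\mathcal J\le C\log Q$ to $\E R(\theta)$. We bound the second, which is taken to be zero after liquidation.

For $t>t_*$, it is at most $Cg^2(k_t-\kappa)^2\varrho_t$ by \eqref{eq:der}, and $k_t$ is constant. The integrated intensity $\Gamma=\int_0^1\varrho_t\dd t$ is a sum of $Q$ independent standard exponentials, so $\E(\Gamma-2Q)^+\le C$. This part therefore contributes at most $C(1+\mathcal D)$.

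For $t\le t_*$, the second term is at most $CQ^2$, so $G^c$ contributes at most $C$. On $G$ we have $\rho_t^*\ge cQ$. Put $b_t=Q(r_{k_t}(t)e^{d_t}-r_\kappa(t))$, so that $\E\int_0^{t_*}b_t^2\dd t\le CQ\mathcal D$ by \eqref{eq:der}. On $G$,
\[
 \varrho_t-\rho_t^*=b_t+h_\kappa(t)\Bigl(N_{t-}-\int_0^t\varrho_u\dd u+\int_0^tb_u\dd u\Bigr).
\]
The martingale $N-\int\varrho$ has variance at most $Q$. This part also contributes at most $C(1+\mathcal D)$. By \eqref{eq:calD}, $\E R(\theta)\le C(\log Q+n^{2/5})$. \qed

\subsection{Lower bound in part (i)}

By \eqref{eq:loglower}, it suffices to show that $\E R(\theta)\ge cn^{2/5}$ for every admissible strategy, when $n$ exceeds a large constant.

Put $\tau=n^{-1/5}$. Let $\Theta_0$ be the rectangle concentric with $\Theta$ and half as wide in each direction. For $\theta\in\Theta_0$, let $\delta^\circ=(m-\log r_\kappa(0))/\kappa$ be the informed initial quote, and set
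\[
 \theta'=(m+\tau\delta^\circ,\ \kappa+\tau)\in\Theta,\qquad\text{so that}\qquad\rho_{\theta'}(\delta)=\rho_\theta(\delta)e^{-\tau(\delta-\delta^\circ)} .
\]
The map $\theta\mapsto\theta'$ is injective, with Jacobian $1+\tau/\kappa\in[1,2]$. Since the prior density is bounded below, it is enough to prove
\begin{equation}\label{eq:two}
 R(\theta)+R(\theta')\ge cn^{2/5}.
\end{equation}

\emph{Step 1: the informed quotes differ.} Let $B_t=q_t/(QF_\kappa(t))-1$. For a small constant $\varepsilon>0$ with $\varepsilon\bar g\le1/2$, let
\[
 \varsigma=\tau\wedge\inf\{t:|B_t|>\varepsilon|g|\}.
\]
Let $\delta^*_t$ and $\delta_t'$ be the informed quotes for $\theta$ and $\theta'$ at the observed inventory. Then
\begin{align}
 \delta_t^*-\delta^\circ&=-gt-\kappa^{-1}\log(1+B_{t-}),\label{eq:drift}\\
 (\kappa+\tau)(\delta_t'-\delta_t^*)&=\log\bigl(h_\kappa(t)/h_{\kappa+\tau}(t)\bigr)-\tau(\delta_t^*-\delta^\circ).\notag
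\end{align}
For $t\le\varsigma$, the first line is at most $C(\tau+\varepsilon)|g|$ in absolute value. By \eqref{eq:der}, it follows that $|\delta_t'-\delta_t^*|\ge c|g|\tau$ once $\varepsilon$ and $\tau$ are small. Any quote is at least half this far from one of the two informed quotes.

Let $\mathcal L$ and $\mathcal L'$ be the integrals over $[0,\varsigma]$ of the integrand in \eqref{eq:R}, for $\theta$ and $\theta'$. Both are functionals of the observations. The informed rates are at least $cQ$ before $\varsigma$, and $\D(\rho,\rho^*)\ge c\rho^*\min\{1,\log^2(\rho/\rho^*)\}$. Hence, for a constant $c_1>0$,
\begin{equation}\label{eq:LL}
 \mathcal L+\mathcal L'\ge c_1Qg^2\tau^3=c_1n^{2/5}\qquad\text{on }\{\varsigma=\tau\}.
\end{equation}
We may assume that $R:=R(\theta)\le c_1n^{2/5}/8$, since otherwise \eqref{eq:two} holds.

\emph{Step 2: the inventory stays on track.} We have $\mathrm dB_t=-(\mathrm dN_t-\rho_t^*\dd t)/(QF_\kappa(t))$. By \eqref{eq:floor}, both $\rho_t$ and $\rho_t^*$ are at most $CQ$ on $[0,\tau]$, so $(\rho_t-\rho_t^*)^2\le CQ\,\D(\rho_t,\rho_t^*)$ there. Doob's inequality and the Cauchy--Schwarz inequality give
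\begin{equation}\label{eq:B}
 \E_\theta\sup_{t\le\tau}B_t^2\le C\tau(1+R)/Q .
\end{equation}
Thus $P_\theta(\varsigma<\tau)\le C\tau(1+R)/n\le1/4$. By Markov's inequality, the event
\[
 E=\{\varsigma=\tau,\ \mathcal L\le c_1n^{2/5}/2\}
\]
satisfies $P_\theta(E)\ge1/2$.

\emph{Step 3: the parameters are hard to distinguish.} The floor \eqref{eq:floor} bounds $-\tau(\delta_t-\delta^\circ)$ above and, for $t\le\varsigma$, bounds $\kappa(\delta_t-\delta_t^*)$ below. Therefore
\[
 \phi\bigl(-\tau(\delta_t-\delta^\circ)\bigr)\le C\tau^2(\delta_t-\delta^\circ)^2,\qquad
 \rho_t(\delta_t-\delta_t^*)^2\le C\rho_t\,\phi\bigl(\kappa(\delta_t-\delta_t^*)\bigr)=C\,\D(\rho_t,\rho_t^*).
\]
By \eqref{eq:KL}, \eqref{eq:drift} and \eqref{eq:B}, the relative entropy of $P_\theta$ with respect to $P_{\theta'}$ up to time $\varsigma$ is
\[
 \mathcal K=\E_\theta\int_0^\varsigma\rho_t\,\phi\bigl(-\tau(\delta_t-\delta^\circ)\bigr)\dd t
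 \le C\tau^2\bigl(R+n\tau^3+\tau^2(1+R)\bigr)\le C .
\]
The data-processing inequality gives $\mathcal K\ge P_\theta(E)\log(1/P_{\theta'}(E))-\log2$, so $P_{\theta'}(E)\ge c$. On $E$ we have $\mathcal L'\ge c_1n^{2/5}/2$ by \eqref{eq:LL}. Hence $R(\theta')\ge cn^{2/5}$, which proves \eqref{eq:two}. \qed

\subsection{Part (ii)}

The lower bound is \eqref{eq:loglower}. For the upper bound, note that when $g=0$ the informed rate $\rho_t^*=q_{t-}/(1-t)$ does not depend on $\theta$. Apply Lemma~\ref{lem:match} with $\varrho=\rho^*$ and the prior reweighted by $1/\kappa$. The resulting strategy is admissible, and by \eqref{eq:R} its Bayes regret is $\E[1/\kappa]\,\mathcal J$. It remains to bound $\mathcal J$, and expectations below use the reweighted prior.

Here $\delta^\circ=m/\kappa$ and $\rho_\theta(\delta)=Qe^{-\kappa(\delta-\delta^\circ)}$. Round $\delta^\circ$ to mesh $Q^{-1/2}$ and $\kappa$ to mesh $(\log Q)^{-1/2}$. Then $K\le C\sqrt{Q\log Q}$ and
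\[
 |\zeta_t|\le CQ^{-1/2}+(\log Q)^{-1/2}|\delta_t-\delta^\circ| .
\]
Put $u_t=\varrho_t/Q$. If $|\log u_t|>1$, then $|\delta_t-\delta^\circ|\le C|\log u_t|$ by \eqref{eq:dbound}. Otherwise $\log(\rho_t/\varrho_t)$ is bounded, and we use $\kappa(\delta_t-\delta^\circ)=-\log(\rho_t/\varrho_t)-\log u_t$. In both cases, for large $Q$,
\[
 \rho_t\,\phi(\zeta_t)\le\frac{C\rho_t}Q+\frac C{\log Q}\Bigl(\D(\rho_t,\varrho_t)+\rho_t\,e^{|\log u_t|/4}\log^2u_t\Bigr).
\]
Since $u_t$ is observable, we may replace $\rho_t$ by $\varrho_t=Qu_t$ in the last term when taking expectations. We have
\[
 u\,e^{|\log u|/4}\log^2u\le C\min\{(u-1)^2,\ 1+u^{3/2}\}.
\]

The inventory $q_t$ is binomial with parameters $Q$ and $1-t$. With $v_t=1/(Q(1-t))$, this gives $\E u_t=1$, $\E(u_t-1)^2\le v_t$ and $\E u_t^{3/2}\le(1+v_t)^{1/2}$. Splitting the time integral at $1-1/Q$ yields
\[
 \E\int_0^1\varrho_t\,e^{|\log u_t|/4}\log^2u_t\dd t\le C\log Q .
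\]
Together with $\mathcal J\le C\log Q$, this shows that the last term of \eqref{eq:cover} is bounded. Hence $\mathcal J\le\frac12\log Q+\frac12\log\log Q+C$. \qed

\end{document}
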